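# Computing the lower variance of a cloud is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clouds are usually counted among the simple representations of probability families, together with possibility distributions, generalized p-boxes, random sets and probability intervals. For the last four, the lower variance of a variable with finitely many values can be computed in polynomial time. We show that the same problem is NP-hard for clouds, even when both distributions of the cloud are unimodal with a common mode. We also construct such clouds whose lower expectations cannot be reproduced exactly by fewer than exponentially many random sets. The lower variance can be approximated efficiently to any relative accuracy, whereas even the sign of a lower covariance is hard to decide.

**Keywords.** Clouds, random sets, 2-monotone capacities, lower variance, computational complexity.

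## 1 Introduction

Simple models of imprecise probability are used because they make computations cheap. It is therefore important to know which of them actually do so.

Destercke, Dubois and Chojnacki [2, 3] compared five such models. Possibility distributions, generalized p-boxes, random sets and probability intervals all induce 2-monotone lower probabilities. Neumaier's clouds [13] do so when their two distributions are comonotonic, but not in general (see also [12]). The authors gave an outer and an inner approximation for non-comonotonic clouds, and concluded that these clouds may be harder to compute with than the other models.

The failure of 2-monotonicity does not prove this. A cloud on $n$ points is described by at most $2n$ linear constraints, so its lower expectations are computed in polynomial time by linear programming. To our knowledge, no inference has been shown to be tractable for the other four models and intractable for clouds. We show that the lower variance is such an inference. For clouds on $n$ real points with rational data, we obtain the following results.

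- Computing the lower variance is NP-hard, even for unimodal clouds, which consist of just two comonotonic pieces. Under the exponential time hypothesis, the best possible running time is $2^{\Theta(n)}$, up to factors polynomial in the input length.
- For some unimodal clouds, the approximations of [2] cannot be made exact by taking a minimum or a maximum over fewer than $2^{n/6-O(\log n)}$ capacities. This bound needs no complexity assumption.
- The lower variance has a fully polynomial approximation scheme. The lower covariance of two functions cannot be approximated within any factor, unless P = NP.

Efficient variance algorithms for random sets are given in [11]. For samples of interval data, the upper variance is NP-hard and the lower one is easy [5]. We find the opposite situation for clouds.

Quadratic programming with one negative eigenvalue is NP-hard [14], even over a simplex or a box [20]. These results use general constraints or general quadratic forms. Here the constraints must come from two chains of cuts, and the objective must be the variance of the very variable along which the cloud is unimodal.

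Two ingredients of our proof are borrowed. The recursion of Section 3.3 is a form of the Klee–Minty cube [9], whose exponentially large planar projection is described in [7], and of Zadeh's networks [19]. Comparing two slightly different copies of such a construction in order to encode Partition is an idea of Disser and Skutella [4]. Our contribution is to realize the recursion inside a unimodal cloud and to make the variance perform the comparison.

Section 2 recalls the definitions and the 2-monotone case. Section 3 builds the clouds that we need, and Section 4 derives the lower bounds. Two longer proofs are deferred to the appendix.

## 2 Preliminaries

Throughout, $X$ is a set of $n$ real numbers and $x$ is the variable taking its values in $X$. In complexity statements, all data are rational numbers written in binary.

### 2.1 Clouds

A cloud is a pair of maps $\delta\le\pi$ from $X$ to $[0,1]$, such that the intervals $[\delta(x),\pi(x)]$ cover $[0,1]$. Its family $\mathcal P_{\delta,\pi}$ consists of the probabilities $P$ satisfying

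$$P(\pi(x)\le\alpha)\ \le\ \alpha\ \le\ P(\delta(x)<\alpha)\qquad\forall\alpha\in[0,1]. \tag{1}$$

This is the definition of [2, 13], written with complementary events. It suffices to impose the left inequality at the values of $\pi$, and the right one at the positive values of $\delta$ and at $1$. We only consider non-empty families.

**Definition 1.** *A cloud is unimodal if there is a point $x_0\in X$ such that $\delta$ and $\pi$ are both non-decreasing up to $x_0$ and both non-increasing from $x_0$ on.*

On each side of $x_0$, the two distributions of a unimodal cloud are comonotonic. A cloud that is comonotonic on all of $X$ is a generalized p-box, and hence a random set [2].

### 2.2 Lower variance

For a compact convex family $\mathcal P$, let

$$\underline V=\min_{P\in\mathcal P}\operatorname{Var}_P(x),\qquad V(t)=\min_{P\in\mathcal P}E_P\,(x-t)^2 .$$

We call $V$ the *profile* of the family. The identity

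$$E_P(x-t)^2=\operatorname{Var}_P(x)+(E_P\,x-t)^2 \tag{2}$$

gives $\underline V=\min_tV(t)$, which is Walley's variance envelope theorem [18]. It also shows that a probability of least variance, with mean $t$, attains $V(t)$.

When $\mathcal P$ is a polytope, $V(t)-t^2$ is concave and piecewise affine. The profile then consists of arcs of distinct parabolas, which we call its *pieces*.

The variance is a concave quadratic function of $P$. So the upper variance of a cloud is found in polynomial time by convex quadratic programming [10], while the lower variance is attained at an extreme point.

### 2.3 Two-monotone capacities

Let $\nu$ be a capacity, that is, a monotone set function with $\nu(\emptyset)=0$ and $\nu(X)=1$. Given a function $f$, list the points as $y_1,\dots,y_n$ by decreasing values of $f$, and put

$$p(y_i)=\nu(\{y_1,\dots,y_i\})-\nu(\{y_1,\dots,y_{i-1}\}). \tag{3}$$

The Choquet integral of $f$ is its expectation under $p$. If $\nu$ is 2-monotone, then $p$ belongs to $\mathcal P_\nu=\{P:P\ge\nu\}$ and minimizes the expectation of $f$ over this family [16].

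The next proposition is a standard consequence of these facts.

**Proposition 1.** *If $\nu$ is 2-monotone, the profile of $\mathcal P_\nu$ has at most $\binom n2+1$ pieces. Its lower variance can be computed in polynomial time, given polynomially many values of $\nu$.*

**Proof of proposition 1.** The midpoints of pairs of elements of $X$ cut the real line into at most $\binom n2+1$ open intervals. On each such interval $I$, the ranking of the values $(x-t)^2$ does not depend on $t$. Hence (3) gives one probability $P_I\in\mathcal P_\nu$ that attains $V(t)$ on the closure of $I$. Applying (2) at a minimizer of $V$, we get $\underline V=\min_I\operatorname{Var}_{P_I}(x)$. $\square$

This covers possibility distributions, generalized p-boxes, random sets given by their list of focal sets, and probability intervals [1].

## 3 Unimodal clouds

We first show that unimodal clouds can encode a class of optimization problems exactly. We then exhibit a member of this class with exponentially many optimal points.

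### 3.1 Window systems

**Definition 2.** *A window system consists of positive integer capacities $u_1,\dots,u_M$, windows $J_h=\{i_h+1,\dots,j_h\}$ and integer demands $D_h$ ($h=1,\dots,H$), such that*

$$0\le i_1\le\dots\le i_H,\qquad j_1<\dots<j_H\le M,\qquad i_h<j_h,\qquad 0<D_h<u_{j_h}.$$

*Its polytope is*

$$Z=\Big\{z\in\prod_{k=1}^M[0,u_k]\ :\ \sum_{k\in J_h}z_k\ge D_h\ \text{ for all }h\Big\}.$$

The polytope contains $(u_1,\dots,u_M)$. Its constraint matrix has consecutive ones in each row, so it is totally unimodular, and all vertices of $Z$ are integer [15].

### 3.2 Window systems in the setting of clouds

Take a window system, rational weights $w_1>\dots>w_M>0$ and a rational vector $c=(c_1,\dots,c_M)$. Write $U_k=u_1+\dots+u_k$, $U_0=0$, $U=U_M$, and set

$$\theta_k=\frac{c_k}{2w_k},\qquad \Theta=\max_k|\theta_k|,\qquad T=2Uw_1,\qquad \varepsilon=\frac{\gamma}{4(\Theta+T)},$$

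where $\gamma$ is the least of $w_1-w_2,\dots,w_{M-1}-w_M$ and $w_M$.

The space $X$ consists of a left and a right point for each $k$, and of a central point:

$$L_k=\theta_k-\frac{w_k}{2\varepsilon},\qquad R_k=\theta_k+\frac{w_k}{2\varepsilon},\qquad x_0=-\frac{\varepsilon\sum_ku_kL_k}{1-\varepsilon U}.$$

Put $\beta_h=\varepsilon(U_{j_h}-D_h)$ for $h\le H$. Add one more index, with $i_{H+1}=j_{H+1}=M$ and $\beta_{H+1}=\varepsilon U$. The cloud is defined as follows:

| point | $\delta$ | $\pi$ |
|---|---|---|
| $L_k$ | $\varepsilon U_{k-1}$ | $\beta_h$, for the least $h$ with $k\le j_h$ |
| $R_k$ | $\varepsilon U_{k-1}$ | $\beta_h$, for the least $h$ with $k\le i_h$ |
| $x_0$ | $\varepsilon U$ | $1$ |

**Proposition 2.** *This construction takes polynomial time. It gives a unimodal cloud on $2M+1$ points, with a non-empty family, all of whose members satisfy $P(x_0)=1-\varepsilon U$. With $C=(1-\varepsilon U)x_0^2+\varepsilon\sum_ku_kL_k^2$, we have*

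$$V(t)=C+t^2+\min_{z\in Z}\,(c\cdot z-2t\,w\cdot z)\qquad\text{for }|t|\le T, \tag{4}$$

$$\underline V=C+\min_{z\in Z}\big(c\cdot z-(w\cdot z)^2\big). \tag{5}$$

The proof is given in the appendix, and its idea is as follows. A probability of small variance pushes its mass as far inward as $\delta$ allows, which leaves exactly $\varepsilon u_k$ on each pair $\{L_k,R_k\}$. The only remaining choice is the share $\varepsilon z_k$ given to $R_k$. The cuts of $\pi$ constrain these shares through the windows.

**Example 1.** Take $u=(2,2)$, the single window $\{1,2\}$ with demand $1$, $w=(2,1)$ and $c=0$. Then $\varepsilon=1/64$, and the cloud is

| $x$ | $-64$ | $-32$ | $3.2$ | $32$ | $64$ |
|---|---|---|---|---|---|
| $64\,\delta$ | 0 | 2 | 4 | 2 | 0 |
| $64\,\pi$ | 3 | 3 | 64 | 4 | 4 |

The constraint $P(x<0)\le3/64$ expresses $z_1+z_2\ge1$. Equation (5) reads $\underline V=169.6-\max_Z(2z_1+z_2)^2=133.6$.

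### 3.3 A window system that lists signed sums

Let $d=(d_1,\dots,d_m)$ be positive integers with $d_\ell>\sum_{j>\ell}d_j$ for every $\ell$. We call such a sequence *dominant*. Put

$$S(d)=\{d_1\pm d_2\pm\dots\pm d_m\},\qquad B=2d_1 .$$

We define a window system with $3m+1$ variables. The capacities are $u_{3\ell-1}=B$ for $\ell=1,\dots,m$, and $2B$ for all other indices. For each $\ell$ there are two windows:

- $\{\max(1,3\ell-3),\dots,3\ell\}$, with demand $B+d_\ell$;
- $\{3\ell-1,3\ell,3\ell+1\}$, with demand $B$.

In this order, the left ends of the windows are non-decreasing and the right ends are increasing. Each window ends at a variable of capacity $2B$, which exceeds its demand. So Definition 2 is satisfied, and we denote the polytope by $Z_d$.

Introduce the affine functions $r_0=z_1$ and, for $\ell=1,\dots,m$,

$$r_\ell=z_{3\ell}+z_{3\ell+1},\qquad v_\ell=B-z_{3\ell-1}-z_{3\ell},\qquad \sigma_\ell=r_{\ell-1}-d_\ell-v_\ell .$$

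The first window says that $\sigma_\ell\ge0$. The second says that $B-z_{3\ell-1}\le r_\ell$, which implies $v_\ell\le r_\ell$. We also have $-v_\ell\le z_{3\ell}\le r_\ell$. Hence, on $Z_d$,

$$\sigma_\ell\ge0,\qquad |v_\ell|\le r_\ell,\qquad v_\ell\le B,\qquad 0\le r_{\ell-1},\,r_\ell\le4B. \tag{6}$$

Finally, consider the following affine function with integer coefficients:

$$\Lambda_d(z)=\sum_{\ell=1}^m\big(2d_\ell r_{\ell-1}-d_\ell^2\big)+5B\Big(r_m+\sum_{\ell=1}^m\sigma_\ell\Big).$$

**Proposition 3.** *On $Z_d$ we have $\Lambda_d(z)\ge z_1^2$. The set of values of $z_1$ at which equality can hold is exactly $S(d)$.*

**Proof of proposition 3.** We have $2d_\ell r_{\ell-1}-d_\ell^2=r_{\ell-1}^2-(v_\ell+\sigma_\ell)^2$. Summing over $\ell$ gives

$$\Lambda_d(z)-z_1^2=\sum_{\ell=1}^m(r_\ell^2-v_\ell^2)+\sum_{\ell=1}^m\sigma_\ell\,(5B-2v_\ell-\sigma_\ell)+r_m(5B-r_m). \tag{7}$$

By (6), $2v_\ell+\sigma_\ell=v_\ell+r_{\ell-1}-d_\ell<5B$, and every term of (7) is non-negative. The sum vanishes exactly when $r_m=0$ and, for all $\ell$, $\sigma_\ell=0$ and $r_\ell=|v_\ell|$. In that case $r_{\ell-1}=d_\ell\pm r_\ell$ for all $\ell$, so $z_1=r_0\in S(d)$.

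Conversely, take signs $s_\ell\in\{-1,1\}$ with $s_1=1$. Define

$$r_\ell=\Big|\sum_{j>\ell}s_jd_j\Big|\quad(0\le\ell\le m),\qquad v_\ell=r_{\ell-1}-d_\ell\quad(1\le \ell\le m).$$

Dominance gives $r_0=\sum_js_jd_j$, $r_\ell<B$ and $v_\ell=s_\ell\sum_{j>\ell}s_jd_j$. In particular $|v_\ell|=r_\ell$. Writing $v^+$ and $v^-$ for positive and negative parts, set

$$z_1=r_0,\qquad z_{3\ell-1}=B-v_\ell^+,\qquad z_{3\ell}=v_\ell^-,\qquad z_{3\ell+1}=v_\ell^+ .$$

This point realizes the given values $r_\ell,v_\ell$ and has all $\sigma_\ell=0$. It lies in $Z_d$, and it makes (7) vanish. $\square$

## 4 Lower bounds

### 4.1 Hardness of the lower variance

**Proposition 4.** *Given a cloud and a rational number $\kappa$, deciding whether $\underline V\le\kappa$ is NP-complete. This remains true for unimodal clouds.*

**Proof of proposition 4.** An extreme point of least variance is a certificate of polynomial size, so the problem is in NP.

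For hardness we reduce from Partition, which is NP-complete [6]. Given positive integers $a_1,\dots,a_m$ with sum $A$, it asks whether $\sum_\ell s_\ell a_\ell=0$ for some signs $s_\ell$. We may require $s_1=1$.

*Two sets of signed sums.* Put $d_\ell=2^{m-\ell+1}A$ and $d'_\ell=d_\ell+a_\ell$. Both sequences are dominant, because $d_\ell-\sum_{j>\ell}d_j=2A$.

Suppose that $\sum s_\ell d_\ell=\sum s'_\ell d'_\ell$. Then $\big|\sum(s_\ell-s'_\ell)d_\ell\big|\le A$. Distinct signed sums of $d$ differ by at least $4A$, so $s=s'$, and therefore $\sum s_\ell a_\ell=0$. Conversely, a solution of Partition gives a common signed sum. Thus the instance is solvable if and only if $S(d)\cap S(d')\ne\emptyset$.

*A function with one negative square.* On $Z_d\times Z_{d'}$, consider

$$\begin{aligned}\Phi(z,z')&=2\Lambda_d(z)+2\Lambda_{d'}(z')-(z_1+z_1')^2\\&=2\big(\Lambda_d(z)-z_1^2\big)+2\big(\Lambda_{d'}(z')-z_1'^{\,2}\big)+(z_1-z_1')^2 .\end{aligned}$$

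By the second line and Proposition 3, $\Phi\ge0$, and $\min\Phi=0$ exactly when $S(d)\cap S(d')\neq\emptyset$. By the first line, $\Phi$ is concave and takes integer values at integer points. Its minimum is attained at a vertex, so it is an integer. Hence $\min\Phi=0$ if the instance is solvable, and $\min\Phi\ge1$ otherwise.

*Decreasing weights.* Proposition 2 requires strictly decreasing weights, while $z_1+z'_1$ involves two distant variables. We reconcile the two by changing the scale of the second system.

Let $M=3m+1$, let $\Omega$ be the sum of the capacities of both systems, and let $N=18\Omega^2$. Place the second system after the first, with its capacities and demands multiplied by $N$. This is a window system with $2M$ variables, whose points are the vectors $(z,Nz')$ with $z\in Z_d$ and $z'\in Z_{d'}$. Choose

$$w_1=1,\qquad w_k=\frac{2M+1-k}{MN}\ \ (2\le k\le M+1),\qquad w_k=\frac{2M+1-k}{MN^2}\ \ (M+2\le k\le 2M).$$

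These weights are positive and strictly decreasing, with $w_2<2/N$, $w_{M+1}=1/N$ and $w_{M+2}<1/N^2$. Therefore

$$w\cdot(z,Nz')=z_1+z_1'+\rho,\qquad 0\le\rho\le2\Omega/N .$$

Since $0\le z_1+z_1'\le\Omega$ and $\rho\le\Omega$, it follows that

$$0\le\big(w\cdot(z,Nz')\big)^2-(z_1+z_1')^2\le 6\Omega^2/N=1/3 .$$

Write $2\Lambda_d(z)+2\Lambda_{d'}(z')=c_0+c\cdot(z,Nz')$. Apply Proposition 2 to this system with $w$ and $c$, and put $\kappa=C-c_0$. By (5),

$$\kappa+\min\Phi-\tfrac13\ \le\ \underline V\ \le\ \kappa+\min\Phi .$$

So $\underline V\le\kappa$ if the instance is solvable, and $\underline V\ge\kappa+2/3$ otherwise. All the numbers used have polynomial length, and the unimodal cloud has $n=12m+5$ points. $\square$

Because $n$ is linear in $m$, the reduction also determines the order of the exponent.

**Corollary 1.** *Up to factors polynomial in the input length, the lower variance of a cloud can be computed in time $2^{O(n)}$. Under the exponential time hypothesis, it cannot be computed in time $2^{o(n)}$, even for unimodal clouds.*

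**Proof of corollary 1.** The family is defined by at most $3n$ inequalities, including non-negativity. Its extreme points can be listed by trying all subsets of them.

The hypothesis excludes time $2^{o(q)}$ for 3-SAT formulas with $q$ clauses [8]. The textbook reduction through Subset Sum turns such a formula into a Partition instance with $O(q)$ integers of $O(q)$ digits. The reduction above then gives a unimodal cloud on $O(q)$ points. $\square$

### 4.2 Clouds and families of random sets

In [2], a cloud is approximated from inside by one random set, and from outside by the better of the bounds given by two possibility distributions. It is natural to hope that a moderate number of random sets would make one of these schemes exact. The following proposition rules this out, even for quadratic functions of $x$.

**Proposition 5.** *For every $m\ge2$, there is a unimodal cloud on $n=6m+3$ points whose profile has at least $2^{m-1}$ pieces and at least $2^{m-1}$ local minima. Suppose that $\nu_1,\dots,\nu_K$ are capacities such that, for every real $t$, $V(t)$ equals the Choquet integral of $(x-t)^2$ with respect to one of them. Then*

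$$K\ \ge\ \frac{2^{m-1}}{\binom n2+1}\ =\ 2^{\,n/6-O(\log n)} .$$

**Proof of proposition 5.** Take $d_\ell=2^{m-\ell}$. Then $B=2^m$, and $S(d)$ is the set of odd integers in $[0,B]$. Let

$$F(t)=\min_{z\in Z_d}\big(\Lambda_d(z)-2tz_1+t^2\big)=\min_{z\in Z_d}\big(\Lambda_d(z)-z_1^2+(z_1-t)^2\big).$$

For integer $t$, the first expression shows that $F(t)$ is an integer. The second expression and Proposition 3 then give $F(t)=0$ at the odd integers of $[0,B]$, and $F(t)\ge1$ at the even ones.

Write $\Lambda_d(z)=c_0+c\cdot z$. Apply Proposition 2 to $Z_d$, with strictly decreasing weights such that $w_1=1$ and $w_2\le1/(6BU)$. For $0\le t\le B\le T$, we have $0\le 2t\,(w\cdot z-z_1)\le1/3$ on $Z_d$. With $\kappa=C-c_0$, equation (4) gives

$$V(t)\le\kappa\ \text{ at the odd integers of }[0,B],\qquad V(t)\ge\kappa+\tfrac23\ \text{ at the even ones.}$$

So $V$ has a local minimum between any two consecutive even integers of $[0,B]$. It is also not convex between two consecutive odd ones, so it changes piece there. This gives $2^{m-1}$ local minima and $2^{m-1}$ pieces.

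As in the proof of Proposition 1, formula (3) shows that the Choquet integral of $(x-t)^2$ with respect to any capacity follows at most $\binom n2+1$ parabolas. Under the hypothesis, the graph of $V$ is thus covered by $K\big(\binom n2+1\big)$ parabolas. Each piece shares infinitely many points with one of them, and hence lies on it. Distinct pieces lie on distinct parabolas, and the bound follows. $\square$

**Remark 1.** The bound applies to inner representations. If the convex hull of $K$ families induced by 2-monotone capacities has the same pairs (mean, variance) as this cloud, then by (2) the profile $V$ is the minimum of $K$ Choquet integrals. It applies to outer representations as well, when $V$ is to be recovered as the maximum of $K$ Choquet integrals. Defining the capacities on a refinement of $X$ does not help, since their marginals on $X$ give the same integrals.

### 4.3 A note on approximate computation

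Proposition 4 concerns exact values, and it cannot be strengthened to exclude approximation. The argument below is a simple instance of the grid method for quadratic programs with few negative eigenvalues [17].

**Proposition 6.** *For any cloud and any rational $\eta\in(0,1]$, a value in $[\underline V,(1+\eta)\underline V]$ can be obtained by solving $O(n/\sqrt\eta)$ linear programs of polynomial size.*

**Proof of proposition 6.** Let $t^*$ be the mean of a probability of least variance. By (2),

$$\underline V\le V(t)\le\underline V+(t-t^*)^2\qquad\text{for all }t .$$

Some point of $X$ lies within distance $\underline V^{1/2}$ of $t^*$. Hence $V_1=\min_{y\in X}V(y)$ belongs to $[\underline V,2\underline V]$, and we are done if $V_1=0$.

Otherwise, take a rational $b>0$ with $V_1\le b^2\le4V_1$, and let $q=\lceil\sqrt{2/\eta}\,\rceil$. Evaluate $V$ at the points $y+ib/q$, for $y\in X$ and integers $|i|\le q$. One of these points is within $b/(2q)$ of $t^*$, and $b^2/(4q^2)\le2\underline V/q^2\le\eta\,\underline V$. The least value found is therefore as required. $\square$

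For the covariance of two functions, there is no such guarantee.

**Proposition 7.** *Given a unimodal cloud and two functions $f,g$ on $X$, deciding whether $\operatorname{Cov}_P(f,g)\ge0$ for all $P\in\mathcal P_{\delta,\pi}$ is coNP-hard. For a 2-monotone capacity whose values can be computed in polynomial time, the lower covariance can be computed in polynomial time.*

The proof is given in the appendix. An approximation within a multiplicative factor preserves the sign, so none is computable in polynomial time for clouds, unless P = NP.

## 5 Conclusions

The table below summarizes the comparison. Its middle column includes possibility distributions, generalized p-boxes, random sets and probability intervals.

| | 2-monotone models | Unimodal clouds |
|---|---|---|
| Lower expectation | polynomial | polynomial |
| Lower variance | polynomial | **NP-hard**, but approximable |
| Sign of the lower covariance | polynomial | **coNP-hard** |
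| Worst-case number of pieces of the profile | $O(n^2)$ | $\mathbf{2^{\Omega(n)}}$ |

The computational difference suspected in [2] is therefore real, and it appears as soon as a cloud is made of two comonotonic pieces rather than one.

Our hard instances involve very small probabilities and very distant values. Proposition 6 shows that the difficulty of the lower variance can only concern high relative precision. We have also dealt only with finite spaces. The lower variance of a cloudy interval with continuous distributions is not covered by our construction, and remains to be studied.

## Appendix

**Proof of proposition 2.** All the quantities are given by explicit rational formulas, so the construction takes polynomial time.

*Positions of the points.* Since $\gamma\le w_1$, the choice of $\varepsilon$ gives

$$\varepsilon U\le\tfrac18,\qquad \varepsilon\Theta\le\frac{w_1}4,\qquad \frac{\gamma}{2\varepsilon}=2\Theta+2T .$$

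It follows that $|L_k|,|R_k|\le w_1/\varepsilon$. Hence $(1-\varepsilon U)|x_0|\le Uw_1$, and $|x_0|\le T$.

The differences $L_{k+1}-L_k$ and $R_k-R_{k+1}$ are at least $\gamma/(2\varepsilon)-2\Theta>0$. The numbers $-L_M$ and $R_M$ are at least $\gamma/(2\varepsilon)-\Theta>T$. Thus

$$L_1<\dots<L_M<-T\le x_0\le T<R_M<\dots<R_1. \tag{8}$$

*The pair $(\delta,\pi)$ is a unimodal cloud.* For $h\le H$, Definition 2 gives $\varepsilon U_{j_h-1}<\beta_h<\varepsilon U_{j_h}$. So $\beta_1<\dots<\beta_{H+1}=\varepsilon U$. Both $\delta$ and $\pi$ are then non-decreasing in $k$ on each side and largest at $x_0$. By (8), they are unimodal.

The same bounds give $\pi(L_k)>\varepsilon U_{k-1}$. Since $i_h<j_h$ for $h\le H$, they also give $\pi(R_k)\ge\varepsilon U_k$. Hence $\delta<\pi$ everywhere, and the intervals attached to $R_1,\dots,R_M,x_0$ cover $[0,1]$.

*The constraints.* Write $p_k=P(L_k)$ and $q_k=P(R_k)$. The set $\{\pi\le\beta_h\}$ consists of the $L_k$ with $k\le j_h$ and the $R_k$ with $k\le i_h$. Therefore (1) is equivalent to

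$$\sum_{k\le \ell}(p_k+q_k)\ge\varepsilon U_\ell\qquad(\ell=1,\dots,M), \tag{9}$$

$$\sum_{k\le j_h}p_k+\sum_{k\le i_h}q_k\le\beta_h\qquad(h=1,\dots,H+1). \tag{10}$$

The cases $\ell=M$ and $h=H+1$ together force $\sum_k(p_k+q_k)=\varepsilon U$, that is, $P(x_0)=1-\varepsilon U$. In particular, every member of the family satisfies

$$|E_P\,x|\le(1-\varepsilon U)|x_0|+Uw_1\le T. \tag{11}$$

The probabilities for which all of (9) are equalities are the $P_z$ given by

$$p_k=\varepsilon(u_k-z_k),\qquad q_k=\varepsilon z_k,\qquad 0\le z_k\le u_k .$$

For $P_z$ and $h\le H$, the left side of (10) is $\varepsilon\big(U_{j_h}-\sum_{k\in J_h}z_k\big)$. So $P_z$ belongs to the family if and only if $z\in Z$. In particular, the family is non-empty.

We have $\varepsilon(R_k-L_k)=w_k$ and $\varepsilon(R_k^2-L_k^2)=2\theta_kw_k=c_k$. With the definitions of $x_0$ and $C$, this gives

$$E_{P_z}\,x=w\cdot z,\qquad E_{P_z}\,x^2=C+c\cdot z. \tag{12}$$

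*Every minimizer is some $P_z$.* Fix $|t|\le T$, and let $P$ attain $V(t)$. Suppose that (9) is strict for some $\ell$, and take the least such $\ell$. Then $\ell<M$ and $p_\ell+q_\ell>0$.

Move a small positive mass from $L_\ell$ to $L_{\ell+1}$, or from $R_\ell$ to $R_{\ell+1}$, choosing a side that has positive mass. This changes only the $\ell$-th sum in (9), which has slack. It increases none of the sums in (10). By (8), it strictly decreases the expectation of $(x-t)^2$, a contradiction.

Hence $P=P_z$ for some $z\in Z$, and (4) follows from (12). Finally, a probability of least variance attains $V(t)$ at its own mean $t$, and $|t|\le T$ by (11). It is therefore some $P_z$ as well, and (5) follows from (12). $\square$

**Proof of proposition 7.** *Clouds.* Take the cloud and the threshold $\kappa$ built in the proof of Proposition 4. If $\kappa<0$, the Partition instance has no solution, and we output $f=g=0$.

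Otherwise, find by bisection a rational $\lambda$ such that

$$\kappa<\lambda^2\,\varepsilon U(1-\varepsilon U)\le\kappa+\tfrac23 .$$

Put $f=x+\lambda\mathbf 1_{\{x_0\}}$ and $g=x-\lambda\mathbf 1_{\{x_0\}}$. Every member of the family has $P(x_0)=1-\varepsilon U$, so

$$\operatorname{Cov}_P(f,g)=\operatorname{Var}_P(x)-\lambda^2\,\varepsilon U(1-\varepsilon U).$$

This is negative for some $P$ exactly when the Partition instance is solvable.

*Two-monotone capacities.* Let $Y\subset\mathbb R^3$ be the image of $\mathcal P_\nu$ under the map $P\mapsto(E_Pf,E_Pg,E_Pfg)$. Each vertex of $Y$ is the unique minimizer of an open set of linear forms. It is therefore the image of the probability (3) associated with $\pm(fg-sf-tg)$, for some generic $(s,t)$.

The ranking of $X$ by this function is constant on each cell of an arrangement of at most $\binom n2$ lines in the $(s,t)$-plane. So we can list, in polynomial time, $O(n^4)$ points of $Y$ that include all its vertices.

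When $E_Pf$ is fixed, the covariance is linear on $Y$. Its minimum is thus attained at a vertex of a plane section of $Y$, and hence on a segment joining two listed points. On each such segment the covariance is a polynomial of degree at most two in one variable, which is minimized directly. $\square$
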